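Claude

*Autonomous unpublished manuscript*

LETTER

# Near-Best Approximation over Fixed Kronecker Dictionaries with Polynomially Many Atoms

**Greedy algorithms for Kronecker dictionaries have worst-case guarantees only for very sparse or specially structured signals, and their cost is exponential in the number $N$ of modes. We remove both limits at the price of using more atoms. Let the mode dictionaries come from a fixed finite collection of real frames without parallel atoms. We prove that every $K$-sparse array has a representation whose $\ell_1$ norm is at most $K^p$ times the Frobenius norm of the array, with $p$ independent of $N$ and $K$. We then give a randomized algorithm that approximates an arbitrary array within a factor $1+\epsilon$ of its best $K$-term error, using $\mathrm{poly}(K,1/\epsilon)$ atoms. In particular, it represents $K$-sparse arrays exactly. The algorithm uses exact arithmetic and reads the data through contractions and their norms. It needs $\mathrm{poly}(N,K,1/\epsilon)$ operations and queries, so it runs in polynomial time on tensor trains. The exponents depend on the dictionaries and are large. For $M$ atoms per mode, fixed frame bounds, and coherence bounded away from 1, we obtain $p=O(\log M)$ and show that this order is optimal.**

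## 1 Introduction

Multidimensional signals are often modeled by choosing one dictionary for each mode and taking outer products of their atoms. The resulting Kronecker dictionary has a short description but exponentially many atoms. The basic task is to find a few of them that approximate a given $N$-way array.

Caiafa and Cichocki (2013) proposed two greedy methods for this task, Kronecker-OMP and N-BOMP, with the aim of easing the curse of dimensionality. Their work left two obstacles. First, each iteration examines all $M^N$ atoms. Second, the guarantees are tied to the coherence $\mu$. Kronecker-OMP is covered only for sparsity $K<(1+1/\mu)/2$, and the condition for N-BOMP forces blocks of side less than $1/\mu$. Their simulations showed success well outside these ranges.

The general theory does not remove the second obstacle. Errors comparable to the best $K$-term error are attainable when $K=O(1/\mu)$ (Gilbert, Muthukrishnan, & Strauss, 2003) or under a restricted isometry property (Cohen, Dahmen, & DeVore, 2017). In both respects a Kronecker product is no better than its worst factor (Jokar & Mehrmann, 2009). An overcomplete factor with $I$ rows has $I+1$ dependent atoms, so these results stop at $K\le I$ however large $N$ is. Later tensor guarantees reach larger $K$ by assuming block or hierarchical supports and well-behaved factors (Roth, Flinth, Kueng, Eisert, & Wunder, 2018; He & Joseph, 2024; Lu, Wang, Gao, Chen, & Poor, 2024).

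Other guarantees depend on the smallest singular values of subdictionaries (Natarajan, 1995; Das & Kempe, 2011), and these can be exponentially small. With the three atoms $e_1$, $e_2$, and $d=(e_1+e_2)/\sqrt2$ in every mode,

$$d^{\circ N}-\sum_{n=1}^N2^{-n/2}\,e_1^{\circ(n-1)}\circ e_2\circ d^{\circ(N-n)}=2^{-N/2}e_1^{\circ N},\tag{1.1}$$

although the $N+1$ atoms on the left are independent. For general dictionaries, sparse approximation is hard under standard assumptions even when many extra atoms are allowed (Foster, Karloff, & Thaler, 2015).

We show that Kronecker structure can take the place of incoherence. For fixed mode dictionaries, we prove two results that hold for every $N$, every $K$, and every support.

1. A $K$-sparse array of unit norm has a representation with $\ell_1$ norm polynomial in $K$ (theorem 1). This gives Kronecker-OMP and N-BOMP an error bound that does not involve $N$ (corollary 1).
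2. Given access to contractions of an array, one can reach $1+\epsilon$ times its best $K$-term error in polynomial time, with polynomially many atoms (theorem 2). The error is relative, and nothing is assumed about the coefficients or the noise.

The closest earlier work that we know is the following. Kelner, Koehler, Meka, and Rohatgi (2023) enlarge a dictionary so that sparse combinations acquire small $\ell_1$ norm, assuming few outlying eigenvalues. In quantum information, the question behind theorem 1 is known as rank versus extent. For stabilizer states, which do not form a Kronecker dictionary, Sinha and Lovitz (2026) prove the bound $2^{O(\sqrt{K\log K})}$. Kushilevitz and Mansour (1993) search an orthonormal product basis in polynomial time. Chen, Gong, Ye, and Zhang (2024) and Bakshi et al. (2024) find one nearly best nonorthogonal product atom from quantum samples, with additive error and in quasipolynomial time. Arunachalam and Dutt (2026) turn such searches into approximations when the $\ell_1$ norm is assumed to be small. We know of no earlier polynomial $\ell_1$ bound, or efficient relative-error guarantee, for general overcomplete Kronecker dictionaries at unrestricted sparsity.

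Section 2 fixes the notation. Section 3 constructs the main tool, a random contraction that deletes atoms exactly and does not increase noise energy on average. Section 4 proves the $\ell_1$ bound. Section 5 develops the algorithms, and section 6 proves their guarantee. Section 7 gives lower bounds on the exponent, and section 8 concludes.

## 2 Notation and Preliminaries

All arrays are real. We write $\circ$ for the outer product and $\|\cdot\|$ for the Euclidean or Frobenius norm. Constants implied by $O(\cdot)$ are absolute unless stated otherwise.

**2.1 Kronecker Dictionaries.** The mode-$n$ dictionary $\mathbf D_n\in\mathbb R^{I_n\times M_n}$ has unit-norm columns. We assume throughout that, for every $n$,

$$M_n\le M,\qquad \mu(\mathbf D_n)\le\mu<1,\qquad \alpha\mathbf I\preceq\mathbf D_n\mathbf D_n^T\preceq\beta\mathbf I,\tag{2.1}$$

where $M\ge2$ and $0<\alpha\le1\le\beta$. Here $\mu(\mathbf D_n)$ is the largest absolute inner product of two distinct columns. Any finite collection of spanning dictionaries without parallel columns satisfies condition 2.1 for some $M,\mu,\alpha,\beta$.

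An *atom* is an outer product of one column from each mode. A scalar is a 0-way array, for which the only atom is 1.

**Definition 1** *(sparsity and norms). An array is $K$-sparse if it is a linear combination of at most $K$ atoms. The distance from $Y$ to the $K$-sparse arrays is $\sigma_K(Y)$. The least $\ell_1$ norm of the coefficients in a representation of $Y$ by atoms is $\|Y\|_{\mathcal A}$. The largest absolute inner product of $Y$ with an atom is $\|Y\|_{\mathcal D}$.*

Clearly $|\langle X,Y\rangle|\le\|X\|_{\mathcal A}\|Y\|_{\mathcal D}$ and $\|Y\|_{\mathcal D}\le\|Y\|$. Our bounds use four constants, none of which depends on $N$:

$$\eta=\frac{1-\mu^2}{20\beta},\quad H=\Big\lceil\frac{3M^2}{\alpha\eta}\Big\rceil,\quad p=\frac{12\ln H}{\eta},\quad q=1+\frac{2}{1-\mu}\ln\frac{4\beta}{(1-\mu)^4}.\tag{2.2}$$

Note that $\eta\le1/20$ and $H\le2^p$. Also, $H$ is at least each of $M^2$, $12/\eta$, $\sqrt{M/\alpha}$, and $1/(1-\mu)$. The choice of $p$ gives

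$$(1-\eta)^{p-1}\le H^{-6},\qquad(1-\eta/2)^p\le H^{-6}.\tag{2.3}$$

**2.2 Contractions.** For a vector $f$, let $Y[f]=Y\times_1f^T$, regarded as an array in the remaining modes. Repeated contraction gives $Y[f_1,\dots,f_n]$.

We write $d_1,d_2,\dots$ for the columns of the dictionary in the first remaining mode. We put $P_j=\mathbf I-d_jd_j^T$ and let it act on that mode. Thus $\|Y\|^2=\|Y[d_j]\|^2+\|P_jY\|^2$.

Suppose that $X$ is written as a sum of $K$ multiples of atoms, $K_k$ of which begin with $d_k$. Then $X[f]$ is $K(f)$-sparse, where

$$K(f)=\sum_{k:\ \langle f,d_k\rangle\ne0}K_k.\tag{2.4}$$

**2.3 Access to the Data.** A *query* specifies $f_1,\dots,f_n$ and returns $\|Y[f_1,\dots,f_n]\|$. For $n=N$ it returns the scalar itself. We count exact real arithmetic operations, including square roots and biased coin flips.

For a tensor train with ranks at most $r$, a query costs $O(NMr^3)$ operations (Oseledets, 2011). This includes sums of $r$ arbitrary rank-one arrays. For an array stored in full, the cost is linear in its size.

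## 3 Deleting Atoms Without Amplifying Noise

Contraction with $d_j$ does not increase noise, but in general it deletes no terms. A vector $f$ with $\langle f,d_j\rangle=1$ that is orthogonal to other atoms does delete terms. Its norm generally exceeds 1, however, and this loss can compound over the modes. A random choice of $f$ has both advantages.

Fix a mode and an index $j$. For $k\ne j$, put $c_k=\langle d_j,d_k\rangle$ and $r_k=P_jd_k$, and let $G$ be the Gram matrix of the $r_k$. Then

$$G\preceq\beta\mathbf I,\qquad G_{kk}\ge1-\mu^2,\qquad\|c\|^2\le\beta.$$

A subscript $A$ denotes a subvector or a principal submatrix. We choose $A$ by determinantal sampling. The identities used below are standard (Kulesza & Taskar, 2012; Mutný, Dereziński, & Krause, 2020).

**Lemma 1** *(a random independent set). There is a random set $A$ of indices other than $j$ such that $G_A$ is invertible, $\operatorname{tr}G_A^{-1}\le M/(4\eta)$, and*

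$$\Pr(k\in A)\ge3\eta\quad(k\ne j),\qquad\mathbb E\,c_A^TG_A^{-1}c_A\le\tfrac14.$$

**Proof.** Put $L=G/(4\beta)$ and draw $A$ with probability $\det L_A/\det(\mathbf I+L)$. These probabilities sum to 1, because $\det(\mathbf I+L)$ is the sum of all principal minors of $L$. The same identity with index $k$ removed gives $\Pr(k\notin A)=((\mathbf I+L)^{-1})_{kk}$. Since $L\preceq\mathbf I/4$,

$$\Pr(k\in A)=\big(L(\mathbf I+L)^{-1}\big)_{kk}\ge\tfrac45L_{kk}\ge4\eta.$$

Let $z$ be any vector. When $L_A$ is invertible, $\det(L_A+z_Az_A^T)=\det L_A\,(1+z_A^TL_A^{-1}z_A)$. The other principal minors of $L+zz^T$ are nonnegative, so

$$1+\mathbb E\,z_A^TL_A^{-1}z_A\le\frac{\det(\mathbf I+L+zz^T)}{\det(\mathbf I+L)}\le1+\|z\|^2.$$

Hence $\mathbb E\,z_A^TG_A^{-1}z_A\le\|z\|^2/(4\beta)$. Taking $z=c$ gives the last claim. Summing over coordinate vectors gives $\mathbb E\operatorname{tr}G_A^{-1}\le M/4$.

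Finally, replace $A$ by the empty set whenever the trace exceeds $M/(4\eta)$. By Markov's inequality, this happens with probability at most $\eta$. ∎

**Proposition 1** *(test vectors). For each $j$ there is a random vector $f=d_j+g$, with $g\perp d_j$, such that*

$$\mathbb Eg=0,\qquad\mathbb E\|g\|^2\le\tfrac14,\qquad\|f\|\le H,\qquad\Pr(f\perp d_k)\ge\eta\quad(k\ne j).$$

*Consequently, for every array $E$ and all counts $K_k$ with sum $K$,*

$$\mathbb E\|E[f]\|^2\le\|E[d_j]\|^2+\tfrac14\|P_jE\|^2,\qquad\mathbb E\,K(f)\le K-\eta(K-K_j).\tag{3.1}$$

**Proof.** Let $g=\pm\sum_{k\in A}(G_A^{-1}c_A)_k\,r_k$ with an independent fair sign. When the sign is negative, $\langle g,d_k\rangle=-c_k$, and so $f\perp d_k$, for every $k\in A$.

We have $\|g\|^2=c_A^TG_A^{-1}c_A$. Its mean is at most $1/4$, and it never exceeds $\beta M/(4\eta)\le M/(80\eta^2)$. This gives $\|f\|\le H$.

In the first inequality of 3.1, the cross term has mean zero and $\|E[g]\|\le\|g\|\,\|P_jE\|$. The second inequality follows from equation 2.4. ∎

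We must also represent the part of an array that is orthogonal to $d_j$.

**Definition 2** *(splitting). A splitting at $j$ is a family of fewer than $M$ pairs $(u_i,v_i)$ of vectors orthogonal to $d_j$, with $\|u_i\|=1$, $\|v_i\|\le H$, and $\sum_iv_iu_i^T=P_j$.*

**Proposition 2** *(a short list of splittings). Each mode has a list of $H$ splittings with the following property. For any counts $K_k\ge0$ with sum $K$ and largest member $K_j$, the list contains a splitting at $j$ such that*

$$K(u_i)\le\min\{K-K_j,\ (1-\eta)K\}\quad\text{for all }i.\tag{3.2}$$

**Proof.** A set $A$ from lemma 1 gives a splitting as follows. Extend $\{r_k\}_{k\in A}$ to a basis of $d_j^\perp$ by orthonormal vectors orthogonal to these $r_k$. The dual basis vectors have squared norms equal to 1 or to diagonal entries of $G_A^{-1}$. Normalize them to obtain the $u_i$, and move their norms onto the basis vectors to obtain the $v_i$. Then $\|v_i\|^2\le M/(4\eta)$. Each $u_i$ is orthogonal to $d_j$ and to all but at most one $d_k$ with $k\in A$.

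For each $j$, draw $m=\lfloor3M/\eta\rfloor$ independent sets $A$. By the Chernoff bound, a given $k\ne j$ lies in fewer than $3\eta m/2$ of them with probability at most $e^{-3\eta m/8}\le e^{-M}$. So with probability at least $1/2$ this happens for no $k$. Fix such a draw for each $j$. There are at most $Mm\le H$ splittings in total, and we pad the list by repetition.

Given the counts, averaging yields a drawn set with $\sum_{k\in A}K_k\ge\frac32\eta(K-K_j)$. Each $u_i$ deletes the count $K_j$ and all the counts in $A$, except for at most one of size at most $K_j$. It therefore deletes at least

$$\max\{K_j,\ \tfrac32\eta(K-K_j)\}\ge\eta K.\qquad∎$$

Take a splitting at $j$ and a test vector $f$ for $d_j$. Since $(\mathbf I-d_jf^T)d_j=0$, we have $\mathbf I=d_jf^T+(\mathbf I-d_jf^T)P_j$. Every array thus satisfies

$$Y=d_j\circ Y[f]+\sum_iw_i\circ Y[u_i],\qquad w_i=v_i-\langle f,v_i\rangle d_j.\tag{3.3}$$

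Here $\|w_i\|\le\|f\|\,\|v_i\|\le H^2$. By condition 2.1, $w_i$ is a combination of at most $M$ columns whose coefficients have $\ell_1$ norm at most $\sqrt{M/\alpha}\,\|w_i\|\le H^3$.

Changing the basis separately in each branch is familiar from pseudo-Kronecker expansions of Boolean functions (Sasao, 1993). Deleting terms by random substitution goes back to Subbotovskaya (1961). What we add is the simultaneous control of energy in 3.1.

## 4 Coefficients of Sparse *N*-Way Arrays

Equation 1.1 shows that a given sparse representation of a unit array may have exponentially large coefficients. The next theorem shows that another representation always has small ones.

**Theorem 1** *(sparsity controls the $\ell_1$ norm). Under condition 2.1, for every $N$ and every $K\ge1$, each $K$-sparse array $X$ satisfies*

$$\|X\|_{\mathcal A}\le K^p\|X\|\qquad\text{and}\qquad\|X\|\le K^p\|X\|_{\mathcal D}.\tag{4.1}$$

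**Proof.** We prove the first inequality by induction on the number of modes. It is clear for scalars, and it also holds for $K=0$. Write $X$ with $K\ge1$ terms, let $K_j$ be the largest count, and put $t=1-K_j/K$. Apply equation 3.3 with the splitting given by proposition 2, and average over $f$:

$$\|X\|_{\mathcal A}\le\mathbb E\big[K(f)^p\,\|X[f]\|\big]+H^3\sum_iK(u_i)^p\,\|X\|.$$

By 3.1, $\mathbb E\|X[f]\|^2\le\|X\|^2$ and $\mathbb E(K(f)/K)^{2p}\le\mathbb E\,K(f)/K\le1-\eta t$. The Cauchy–Schwarz inequality bounds the first term by $(1-\eta t/2)K^p\|X\|$.

By 3.2 and 2.3,

$$K(u_i)^p\le t(1-\eta)^{p-1}K^p\le H^{-6}\,tK^p.\tag{4.2}$$

The second term is therefore at most $H^{-2}tK^p\|X\|$. Since $H^{-2}\le\eta/2$, the induction closes.

The second inequality follows from $\|X\|^2\le\|X\|_{\mathcal A}\|X\|_{\mathcal D}$. ∎

If $R$ is the residual of an orthogonal projection of $Y$, then for every $X$,

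$$\|R\|^2=\langle R,Y\rangle\le\|X\|_{\mathcal A}\|R\|_{\mathcal D}+\|Y-X\|\,\|R\|.\tag{4.3}$$

The usual analysis of greedy approximation (Barron, Cohen, Dahmen, & DeVore, 2008) now applies to both algorithms of Caiafa and Cichocki (2013).

**Corollary 1** *(Kronecker-OMP and N-BOMP at every sparsity level). Assume condition 2.1. Let $R_m$ be the residual after $m\ge1$ iterations of either algorithm, run without a cap on the number of atoms. For every $Y$ and $K\ge1$,*

$$\|R_m\|\le\sigma_K(Y)+K^p\|Y\|/\sqrt m.$$

**Proof.** A best $K$-sparse approximation $X$ is an orthogonal projection of $Y$. So $\|X\|_{\mathcal A}\le B$, where $B=K^p\|Y\|$. Put $\delta_i=\|R_i\|-\sigma_K(Y)$. This sequence is nonincreasing, and we may assume $\delta_m>0$.

Each iteration projects onto a space containing the previous space and the most correlated atom. With inequality 4.3, this gives

$$\|R_{i+1}\|^2\le\|R_i\|^2-\|R_i\|_{\mathcal D}^2\le\|R_i\|^2(1-\delta_i^2/B^2).$$

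Hence $\delta_{i+1}\le\delta_i(1-\delta_i^2/(2B^2))$, and so $\delta_{i+1}^{-2}\ge\delta_i^{-2}+B^{-2}$. Summing over $i<m$ proves the claim. ∎

The error in corollary 1 is additive. To make it comparable to $\sigma_K(Y)$, this bound asks for a number of iterations that grows with $\|Y\|/\sigma_K(Y)$. We next remove that dependence.

## 5 Computing Sparse Approximations

**5.1 The SPLIT Algorithm.** The proof of theorem 1 uses the counts $K_k$, which an algorithm does not know. Algorithm 1 tries all splittings in parallel and keeps the first to finish. Similar searches for a cheap branch are used for decision trees (Ehrenfeucht & Haussler, 1989) and resolution proofs (Beame & Pitassi, 1996).

**Algorithm 1: SPLIT(Y)**

```
Require: array Y, threshold θ ≥ 0, H splittings for each mode
Ensure:  a linear combination Z of atoms
1: if Y is a scalar, return Y
2: if ||Y|| ≤ θ, return 0
3: if ||P_j Y|| ≤ θ for some j, return d_j ∘ SPLIT(Y[d_j])
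4: spend one unit of cost
5: race the H splittings; each computes in turn
       SPLIT(Y[u_1]), SPLIT(Y[u_2]), ...
6: let the winner be a splitting at j, with results Z_1, Z_2, ...
7: draw a test vector f for d_j; expand each w_i of (3.3) in atoms
8: return d_j ∘ SPLIT(Y[f]) + Σ_i w_i ∘ Z_i
```

All calls use independent randomness. A contracted array is stored as its list of contraction vectors.

The race proceeds in rounds. Each competitor first runs until it finishes or is about to spend a unit. In each later round, every competitor spends one unit and runs to the next such point. Units spent in nested calls count, including those of nested losers. The race ends after the first round in which someone finishes, with ties broken by position in the list.

A call that reaches line 4 therefore has total cost

$$c=1+H\min_h\sum_ic_{h,i}+c_f.\tag{5.1}$$

Here $c_{h,i}$ is the cost that call $i$ of competitor $h$ would have if run to completion, and $c_f$ is the cost of the call in line 8.

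**Proposition 3** *(size and error of the output). If SPLIT finishes with cost $c$, then $Z$ has at most $1+Hc$ terms, and*

$$\|Y-Z\|_{\mathcal D}\le(1+H^3c^2)\,\frac{\theta}{1-\mu}.\tag{5.2}$$

*The bound on the number of terms holds however the comparisons with $\theta$ are answered.*

**Proof.** We use induction on the number of modes. Lines 1 and 2 are immediate.

In line 3, the cost and the number of terms are those of the recursive call. We have $Y-Z=d_j\circ R'+P_jY$, where $R'$ is the residual of that call. An atom beginning with $d_j$ has correlation at most $\|R'\|_{\mathcal D}$ with this array. Any other atom has correlation at most $\mu\|R'\|_{\mathcal D}+\theta$. Thus every upper bound that is at least $\theta/(1-\mu)$ passes from $R'$ to $Y-Z$.

In line 8, let $c_i$ be the winner's costs and let $s=\sum_ic_i$, so that $c=1+Hs+c_f$. The number of terms is at most

$$1+Hc_f+M\sum_i(1+Hc_i)\le1+Hc_f+H+H^2s=1+Hc.$$

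By equation 3.3, the error in units of $\theta/(1-\mu)$ is at most

$$1+H^3c_f^2+H^2\sum_i(1+H^3c_i^2)\le1+H^3(c_f^2+1+H^2s^2)\le1+H^3c^2.\qquad∎$$

The next proposition is the central estimate. It does not require the race to identify the largest count.

**Proposition 4** *(cost under arbitrary noise). Let $Y=X+E$, where $X$ is $K$-sparse and $K\ge0$. For $\theta>0$ and $T>0$,*

$$\mathbb E\min\{c/T,1\}\le\frac{K^p}{T}+(K+1)^p\frac{\|E\|^2}{\theta^2}.\tag{5.3}$$

*For $\theta=0$ and $E=0$, the bound holds without the last term.*

**Proof.** By scaling, we may assume either $\theta=1$, or $\theta=0$ and $E=0$. In both cases the claimed bound is

$$\Phi=K^p/T+(K+1)^p\|E\|^2.$$

It is trivial if $\|E\|>\theta$, so assume $\|E\|\le\theta$. We use induction on the number of modes. Lines 1 and 2 cost nothing, and line 3 increases neither the sparsity nor the noise.

Suppose that line 4 is reached. Then $X\ne0$. Write $X$ with $K$ terms, let $K_a$ be the largest count, and put

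$$t=1-K_a/K,\qquad\Gamma=tK^p/T+(K+1)^p\|P_aE\|^2.$$

If $t=0$, then $P_aY=P_aE$ and line 3 would have applied. Hence $K\ge2$ and $t\ge1/K$.

Let $h$ be the splitting at $a$ given by proposition 2. Equation 5.1 implies

$$\min\{c/T,1\}\le\frac1T+H\sum_i\min\{c_{h,i}/T,1\}+\min\{c_f/T,1\}.\tag{5.4}$$

*The race.* The vectors $u_i$ of splitting $h$ satisfy inequality 4.2. They also satisfy

$$K(u_i)+1\le(1-\eta/2)(K+1),\qquad\|E[u_i]\|\le\|P_aE\|.$$

By induction and 2.3, the middle term of 5.4 has mean at most $H^{-4}\Gamma$. Moreover,

$$1\le tK\le2^{1-p}\,tK^p\le H^{-6}\,tK^p.$$

So the first two terms together have mean at most $2H^{-4}\Gamma$.

*The remaining call.* Condition on the race, and let the winner be a splitting at $j$. Put $t_j=1-K_j/K$. Then $t_j\ge t$, and $t_j\ge1/2$ if $j\ne a$. By 3.1,

$$\mathbb E\,K(f)^p\le(1-\eta t)K^p.\tag{5.5}$$

The new sparsity and the new noise depend on the same $f$, so we must bound their product. Define

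$$\Delta=1-\Big(\frac{K(f)+1}{K+1}\Big)^p.$$

Then $0\le\Delta\le1$ and $\mathbb E\Delta\ge\mathbb E(K-K(f))/(K+1)\ge\eta t_j/2$. We also have

$$\|E[f]\|^2\ge\tfrac12\|E[d_j]\|^2-\|E[g]\|^2,\qquad\mathbb E\|E[g]\|^2\le\tfrac14\|P_jE\|^2.$$

It follows that $\mathbb E\big[\Delta\|E[f]\|^2\big]\ge\frac{\eta t_j}{4}\|E[d_j]\|^2-\frac14\|P_jE\|^2$. Subtracting this from the first inequality of 3.1 gives

$$\mathbb E\big[(1-\Delta)\|E[f]\|^2\big]\le\|E\|^2-\frac{\eta t_j}{4}\|E[d_j]\|^2-\frac12\|P_jE\|^2.\tag{5.6}$$

If $j=a$, the amount subtracted in 5.6 is at least $\frac12\|P_aE\|^2$. If $j\ne a$, it is at least $\frac\eta8\|E\|^2$. In either case it is at least $\frac\eta8\|P_aE\|^2$.

By induction, 5.5, and 5.6, the last term of 5.4 has mean at most $\Phi-\frac\eta8\Gamma$. Since $2H^{-4}\le\eta/8$, the total is at most $\Phi$. ∎

**5.2 Selecting a Correlated Atom.** SPLIT will bring the error within a polynomial factor of the optimum. To finish, we need an auxiliary routine that finds a reasonably correlated atom. It adapts the prefix search of Kushilevitz and Mansour (1993) and the amplification idea of Chen et al. (2024).

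**Lemma 2** *(weak selection). Let $R\ne0$ and $0<\tau<1$. With $O(NM\tau^{-2q})$ queries to $R$, one can either find an atom whose absolute correlation with $R$ is at least $\tau^q\|R\|$, or certify that $\|R\|_{\mathcal D}<\tau\|R\|$.*

**Proof.** Normalize $\|R\|=1$, and put $\nu=1-\mu$ and $b=\nu^2/(4\beta)$. We build a tree of contractions. At a node $V$, choose $j$ to maximize $\|V[d_j]\|$. One child is $V[d_j]$. For each $k\ne j$ there is also a *detour* child $V[y_k]$, where

$$y_k=\begin{cases}d_k&\text{if }\|P_jV\|\ge\frac\nu2\|V\|,\\P_jd_k/\|P_jd_k\|&\text{otherwise.}\end{cases}$$

A node reached by $m$ detours has weight $b^m\|V\|^2$. In the first case, $\sum_k\|V[y_k]\|^2\le\beta\|V\|^2$. In the second, the sum is at most $\beta\|P_jV\|^2/(1-\mu^2)$. In both cases it is at most $\|P_jV\|^2/b$.

The weights of the children therefore sum to at most the weight of their parent. We keep only nodes of weight at least $\tau^{2q}$, so at most $\tau^{-2q}$ remain on each level.

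Suppose that a leaf with $m$ detours remains. Its absolute value is at least $\tau^qb^{-m/2}$. Each $y_k$ combines at most two columns, with coefficients of $\ell_1$ norm at most $\sqrt{2/\nu}\le b^{-1/2}$. Replace the detour vectors one at a time by the better of these columns. The resulting atom has correlation at least $\tau^q$.

It remains to show that a leaf survives when $\|R\|_{\mathcal D}\ge\tau$. From $V$, move to $V[d_j]$ if this preserves $\|V\|_{\mathcal D}$. Otherwise a most correlated atom begins with some $d_k\ne d_j$, and we take detour $k$.

- In the first case, $\|V\|_{\mathcal D}$ is preserved. Also $\|V[d_k]\|^2\le(1-\nu/2)\|V\|^2$, by the choice of $j$ and the bound $d_jd_j^T+d_kd_k^T\preceq(1+\mu)\mathbf I$.
- In the second case, $\|V\|_{\mathcal D}\le\mu\|V\|_{\mathcal D}+\|V[y_k]\|_{\mathcal D}$, while $\|V[y_k]\|\le\frac\nu2\|V\|$.

Each detour thus multiplies $\|V\|_{\mathcal D}$ by at least $\nu$. It multiplies the ratio $\|V\|_{\mathcal D}^2/\|V\|^2$ by at least $e^{\nu/2}$, and the other moves do not decrease that ratio. The ratio starts at $\tau^2$ or more and never exceeds 1, so $m\le(4/\nu)\ln(1/\tau)$. The final weight is at least $\tau^2(b\nu^2)^m\ge\tau^{2q}$. Weights do not increase along a path, so the whole path survives. ∎

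## 6 Performance Guarantee

**Theorem 2** *(exact representation and relative-error approximation). Assume condition 2.1 and the model of section 2.3. Let $K\ge1$.*

*(a) If $Y$ is $K$-sparse, then with probability at least $1/2$, SPLIT with $\theta=0$ returns an exact representation of $Y$ with at most $1+4HK^p$ atoms, within $N^{O(1)}(2K)^{O(p)}$ operations and queries.*

*(b) There is a randomized algorithm that, given any $Y$, $K$, and $0<\epsilon\le1$, returns with probability at least $0.9$ a combination $Z$ of at most $(2K)^{O(p^2q)}\epsilon^{-O(q)}$ atoms such that*

$$\|Y-Z\|\le(1+\epsilon)\,\sigma_K(Y).$$

*Its expected number of operations and queries is $N^{O(1)}(2K)^{O(p^2q)}\epsilon^{-O(q)}$. It needs no estimate of $\sigma_K(Y)$.*

**Proof.** Let $X$ be a best $K$-sparse approximation of $Y$, and put

$$\sigma=\sigma_K(Y),\qquad T=4K^p,\qquad\theta_*=2(K+1)^{p/2}\sigma.$$

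We abort any run of SPLIT whose cost reaches $T$. By proposition 4, a run with threshold $\theta\ge\theta_*$ finishes with probability at least $1/2$.

For part (a), $\theta_*=0$. Proposition 3 gives the number of atoms and $\|Y-Z\|_{\mathcal D}=0$. Since the atoms span, $Z=Y$. The operation counts for both parts are in the appendix. We prove part (b) in three steps.

*Step 1: The unknown threshold.* We use parametric search (Megiddo, 1979). A run makes at most $J=O(NH^2T)$ comparisons with $\theta$. For $v\ge0$, let TEST($v$) make $\lceil\log_2(4J)\rceil$ independent runs with threshold $v$. It stores their outputs and succeeds if any of them finishes. For $v\ge\theta_*$, it fails with probability at most $1/(4J)$.

Now make one *guided run* of SPLIT. Whenever this run asks whether $v\le\theta$, call TEST($v$). Answer "no" if the test succeeds and "yes" if it fails. Store the output of the guided run if it finishes.

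Compare the guided run with an ideal run that has threshold $\theta_*$ and uses the same random draws. With probability at least $1/4$, the ideal run finishes and no test with $v\ge\theta_*$ fails. On this event there are two possibilities. Either a test with $v\le\theta_*$ succeeds, or every answer is correct for $\theta_*$ and the guided run equals the ideal run. In both cases, some stored output $Z'$ comes from a finished run with threshold at most $\theta_*$.

Ten repetitions raise the probability above $0.9$. We assume from now on that such a $Z'$ has been stored.

*Step 2: A coarse approximation.* Put $S=K+1+HT$. By proposition 3, every stored output differs from $X$ by an $S$-sparse array. By theorem 1 and inequality 5.2,

$$\|X-Z'\|\le S^p\|X-Z'\|_{\mathcal D}\le S^p\big(\sigma+H(1+H^3T^2)\theta_*\big)=Q\sigma,$$

where $Q=S^p\big(1+2H(1+H^3T^2)(K+1)^{p/2}\big)$.

Let $Z_0$ be the stored output closest to $Y$. Then $\|Y-Z_0\|\le(Q+1)\sigma$ and $\|X-Z_0\|\le(Q+2)\sigma$. Put $B=S^p(Q+2)$. This is a known number of size $(2K)^{O(p^2)}$. A second use of theorem 1 gives

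$$\|Y-Z_0\|\le B\sigma,\qquad\|X-Z_0\|_{\mathcal A}\le B\sigma.\tag{6.1}$$

If $Z_0=Y$, we stop. This covers the case $\sigma=0$.

*Step 3: Refinement.* Run orthogonal matching pursuit on $Y-Z_0$, selecting atoms by lemma 2 with $\tau=\epsilon/B$. Stop when the residual vanishes, when no atom is returned, or after $\lceil2\tau^{-2q}\ln B\rceil$ iterations.

For a residual $R$, inequalities 4.3 and 6.1 give

$$\|R\|^2\le B\sigma\|R\|_{\mathcal D}+\sigma\|R\|.$$

If no atom is returned, then $\|R\|_{\mathcal D}<\tau\|R\|$, and so $\|R\|\le(1+\epsilon)\sigma$. Each returned atom multiplies $\|R\|^2$ by at most $1-\tau^{2q}$. If all iterations are used, then $\|R\|\le\|Y-Z_0\|/B\le\sigma$.

The output is $Z_0$ plus the final projection. It has at most $1+HT+\lceil2\tau^{-2q}\ln B\rceil$ atoms, as claimed. ∎

## 7 Examples Limiting the Exponent

For fixed $\alpha$, $\beta$, and $\mu$, equation 2.2 gives $p=O(\log M)$. In general, $p$ also grows with $\beta/(1-\mu)$. Neither kind of growth can be avoided.

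**Proposition 5** *(lower bounds). Suppose that $\|X\|_{\mathcal A}\le K^{p'}\|X\|$ for all $N$, all $K$, and all $K$-sparse $X$, with the same dictionary in every mode.*

*(a) For each $M\ge4$ there is a dictionary with $\alpha=1$, $\beta=2$, and $\mu=1/\sqrt2$ that forces $p'\ge\frac12\log_3(M-3)$.*

*(b) For each $M\ge3$ there is a dictionary with $\alpha=1$ and $\beta/(1-\mu)=O(M^3)$ that forces $p'\ge(M-2)/(2\log_2M)$.*

**Proof.** Both parts use $\|X\|_{\mathcal A}\ge\|X\|^2/\|X\|_{\mathcal D}$.

(a) Put $I=M-1$, $\delta=(I-2)^{-1/2}$, and $w=\delta(e_3+\dots+e_I)$. Take the canonical basis of $\mathbb R^I$ together with the atom $(e_1+e_2+\delta w)/\sqrt{2+\delta^2}$. The unit vector $w$ is 3-sparse and has correlation at most $\delta$ with each column. Hence $w^{\circ N}$ is $3^N$-sparse and $\|w^{\circ N}\|_{\mathcal A}\ge\delta^{-N}$.

(b) Take the $M$ unit vectors in $\mathbb R^2$ at angles $\pi j/M$. They form a tight frame with bound $M/2$ and coherence $\cos(\pi/M)$. Let $N=M-1$ and $X=\operatorname{Re}(e_1+ie_2)^{\circ N}$, an array familiar from Mermin (1990).

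This array is symmetric. By the Vandermonde determinant, the $N+1$ atoms $d_j^{\circ N}$ span the symmetric arrays, so $X$ is $M$-sparse. Its inner product with an atom having angles $\phi_1,\dots,\phi_N$ is $\cos\sum_n\phi_n$, and $\|X\|^2=2^{N-1}$. Thus $\|X\|_{\mathcal A}\ge2^{(M-2)/2}\|X\|$. ∎

The arrays in part (a) are $(3,\dots,3)$-block sparse in the sense of Caiafa and Cichocki (2013). The order $\log M$ is therefore optimal even within their model.

## 8 Conclusion

For fixed mode dictionaries, every sparse array has a representation with polynomially bounded coefficients. Given access to contractions, the best $K$-term error of any array can be matched within a factor $1+\epsilon$ in polynomial time. The number of atoms needed is polynomial in $K$ and $1/\epsilon$ and independent of the number of modes. Coherence affects the degree of these polynomials but places no limit on $K$.

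The results concern arrays with many modes, and the exponents are too large to suggest a practical gain when $N$ is 2 or 3. The output need not be the sparsest representation. It also need not recover a particular core tensor, since cores are not unique at these sparsity levels. We have not determined the best exponent in theorem 2 or analyzed rounding errors.

## Appendix: Detailed Complexity Analysis

**A.1 Preprocessing.** A set $A$ in lemma 1 can be sampled one index at a time, with conditional probabilities given by ratios of determinants (Kulesza & Taskar, 2012). This takes $M^{O(1)}$ operations. The covering condition in proposition 2 can be checked directly, and for each $j$ it holds after at most two draws on average. The lists are computed once, independently of $Y$, in $NH^{O(1)}$ expected operations.

**A.2 SPLIT.** A run aborted at cost $T$ reaches line 4 at most $T+1$ times. Each visit starts at most $HM+1$ calls. Each of these passes through line 3 at most $N$ times before it ends or reaches line 4. One pass uses at most $M+1$ queries and comparisons, since $\|P_jY\|^2=\|Y\|^2-\|Y[d_j]\|^2$.

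This gives $J=O(NH^2T)$. Scheduling the races and assembling the outputs take $(NHT)^{O(1)}$ operations. Since $H\le2^p$, one run costs $N^{O(1)}(2K)^{O(p)}$. Step 1 of theorem 2 makes $O(J\log J)$ runs and obeys a bound of the same form.

**A.3 Refinement.** Let $Z$ be an explicit combination of $s$ atoms, and let $F=(f_1,\dots,f_n)$. Then

$$\|(Y-Z)[F]\|^2=\|Y[F]\|^2-2\langle Y[F],Z[F]\rangle+\|Z[F]\|^2.$$

The middle term takes $s$ full contractions of $Y$. The last is a sum of $s^2$ products of inner products of vectors. A query to a residual therefore costs at most $s+1$ queries to $Y$ and $O(NMs^2)$ operations. The projections are computed from the Gram matrix of the selected atoms and their inner products with $Y-Z_0$. By lemma 2, steps 2 and 3 cost $N^{O(1)}(B/\epsilon)^{O(q)}$ in total.
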